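# The Worst-Case Condition Number of an Optimally Pre-Conditioned Conic Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(\mathrm{FP}_d)$: $Ax=b,\ x\in C_X$ be a feasible, well-posed system of $m$ equations over a regular cone in an $n$-dimensional normed space, with the Euclidean norm on the right-hand sides. Epelman and Freund proved that some pre-conditioner reduces Renegar's condition number to at most $\sqrt m\,\mu/\delta$, where $\mu$ is the symmetry measure of the system and $\delta$ is the norm approximation coefficient of the cone. We improve this bound to
$$\frac{\mu+1}{2}\cdot\frac{\sqrt m}{\delta}+\frac{\mu-1}{2}.$$
For all $\mu$ and $\delta$, the new bound is attained when $m$ is a perfect square, and is attained within a factor $1-m^{-2}$ for every $m\ge3$. For the nonnegative orthant and the semi-definite cone with their $L_p$ norms, we determine the worst-case ratio of the best condition number to $\mu$ up to absolute constants. When $p=1$, its order is $\min\{m,n-m+1\}^{1/2}$ for the orthant and $\min\{m^{1/2},(n-m+1)^{1/4}\}$ for the semi-definite cone. For these two cones with $p=1$, we also give an algorithm that nearly attains the new general bound, with an iteration bound independent of the numerical data.

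**AMS Subject Classification:** 90C05, 90C22, 90C25, 52A40

**Keywords:** Conic Linear Systems, Condition Numbers, Pre-conditioners, Ellipsoidal Rounding

## 1 Introduction

This paper asks how well the conic linear system
$$(\mathrm{FP}_d):\quad Ax=b,\quad x\in C_X \tag{1}$$
can be conditioned by rewriting its equations. Here $C_X$ is a regular cone in an $n$-dimensional normed space $X$, the operator $A$ maps $X$ to the Euclidean space $\mathbb R^m$, and $d=(A,b)$ is the data. We assume throughout that (1) is feasible and that Renegar's condition number $\mathcal C(d)$ is finite. A *pre-conditioner* is a non-singular $m\times m$ matrix $B$. The instance $Bd=(BA,Bb)$ has the same solutions as $d$, and our object of study is
$$\mathcal C^*(d)\triangleq\inf_B\mathcal C(Bd).$$

We (i) improve the known bound on $\mathcal C^*(d)$ for arbitrary cones and norms, (ii) find the worst-case order of $\mathcal C^*(d)$ relative to the symmetry measure for linear and semi-definite systems, and (iii) study the computation of good pre-conditioners. We first review earlier work.

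Epelman and Freund [7] introduced the symmetry measure $\mu=\mu_d\ge1$, which pre-conditioning does not change. With $\delta\in(0,1]$ denoting the norm approximation coefficient of $C_X$, their Theorem 30 states that
$$\mu\le\mathcal C^*(d)\le\frac{\sqrt m}{\delta}\,\mu. \tag{2}$$
They gave an example attaining the upper bound, in which $\mu=\delta=1$. For Euclidean $X$, their Theorem 34 computes a pre-conditioner with $\mathcal C(Bd)\le4m\mu/\delta$, with an iteration bound that grows as $\ln^2\mathcal C(d)$.

Later work related $\mathcal C(d)$ to other data-independent measures. For homogeneous systems with Euclidean norms, the results of Belloni and Freund [5] and Amelunxen and Bürgisser [2] show that it is optimal to orthonormalize the rows of $A$. Peña, Roshchina and Soheili [17] combined this operation with column scaling. Peña and Roshchina [16] compared data-independent measures under general norms.

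The geometry behind (2) is the approximation of a convex body by ellipsoids with a prescribed center. Belloni and Freund [4] showed that a convex body in $\mathbb R^m$ with symmetry $1/\mu$ about a point can be rounded about that point with ratio $\sqrt m\,\mu$. This extends John's theorem [9] for symmetric bodies. Recently Xiong and Freund [20] obtained the ratio $\sqrt{m\mu}$ by allowing the center to move; see also [6]. A pre-conditioner is linear and cannot move the center. For a prescribed center, $\sqrt m\,\mu$ is still the bound quoted in [20], and we know of no earlier improvement of it or of (2).

Our main result, Theorem 5, is
$$\mathcal C^*(d)\le\Phi(m,\mu,\delta)\triangleq\frac{\mu+1}{2}\cdot\frac{\sqrt m}{\delta}+\frac{\mu-1}{2}. \tag{3}$$
This is smaller than the bound in (2) by $\frac{\mu-1}{2}\left(\frac{\sqrt m}{\delta}-1\right)$. It is therefore strictly better whenever $\mu>1$ and $m\ge2$, and the ratio of the two bounds tends to 2 as $\mu$ and $\sqrt m/\delta$ grow. Theorem 6 shows that, for all $\mu$ and $\delta$, the bound (3) is the exact worst case if $m$ is a perfect square, and is attained within a factor $1-m^{-2}$ for every $m\ge3$. Corollary 7 gives the corresponding improvement of the rounding theorem of [4].

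For linear and semi-definite systems, unbounded gains over (2) are possible. Theorem 11 determines the worst-case order of $\mathcal C^*(d)/\mu_d$ for both cones, all $m\le n$, and every $L_p$ norm. The new feature is that, for $p<2$, this ratio is controlled by the dimension $n-m$ of the feasible region as well as by $m$. In particular, it stays bounded if $n-m$ does.

Several tools are borrowed. The optimality condition in Lemma 4 is of the type found by Ader [1] and developed by Grundbacher and Kobos [8]. Expressing asymmetry by a quadratic inequality is a device of [4, 20]. The eigenvalue estimate in Lemma 4 is a weighted form of estimates in spectral graph theory due to Koolen and Moulton [11], Mohar [13], and Nikiforov [14], where perfect squares also arise in the equality cases. Section 4 uses the rank argument of Barvinok [3] and Pataki [15], and theorems of Lewis [12] and Tomczak-Jaegermann [19]. Section 5 uses the method of Khachiyan [10].

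The paper is organized as follows. Section 2 fixes notation and gives two elementary facts. Section 3 proves (3) and examines its tightness. Section 4 treats linear and semi-definite systems, and Section 5 treats computation. Section 6 lists questions that remain open.

## 2 Preliminaries

A cone is *regular* if it is closed, convex and pointed and has non-empty interior. We write $\|\cdot\|_*$ for the dual norm on $X^*$, $e_i$ for the unit vectors, $e$ for the vector of ones, and $\mathbf E$ for expectation.

The data is normed by $\|d\|=\max\{\|A\|,\|b\|\}$. For feasible $d$, let $\rho(d)$ be the distance from $d$ to the infeasible instances, so that $\mathcal C(d)=\|d\|/\rho(d)$. We call $d$ *admissible* if it is feasible and $\rho(d)>0$. Put
$$\mathcal H_d\triangleq\{b\theta-Ax:\ \theta\ge0,\ x\in C_X,\ \theta+\|x\|\le1\}.$$
We use the following theorem of Renegar [18], in the form given in [7, (10)]: *if $d$ is feasible, then $\rho(d)$ is the largest radius of a ball centered at $0$ and contained in $\mathcal H_d$.*

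The two parameters in (2) are defined as follows.

- The *symmetry measure* $\mu_d$ is the least $\mu$ with $-\mathcal H_d\subseteq\mu\mathcal H_d$.
- The *norm approximation coefficient* $\delta$ is the largest radius of a ball of $X$ centered at $0$ and contained in $\operatorname{conv}(C_X(1)\cup-C_X(1))$, where $C_X(1)=\{x\in C_X:\|x\|\le1\}$.

For $y\in\mathbb R^m$ define
$$\phi(y)\triangleq\max_{h\in\mathcal H_d}h^Ty,\qquad\psi(y)\triangleq\max\{|b^Ty|,\|A^Ty\|_*\},$$
and let $\mathcal H_d^\circ=\{y:\phi(y)\le1\}$. A feasible instance is admissible exactly when $\phi(y)>0$ for all $y\ne0$. In that case $\mathcal H_d^\circ$ is compact, $\mu_d=\max_{y\neq0}\phi(-y)/\phi(y)$, and
$$-\mu_d\le h^Ty\le1\qquad\text{for all }h\in\mathcal H_d,\ y\in\mathcal H_d^\circ. \tag{4}$$
Also $A^T$ is injective, because $A^Ty=0$ and feasibility imply $\phi(y)=0$. Hence $m\le n$.

**Proposition 1** *If $d$ is admissible and $B$ is a pre-conditioner, then*
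$$\|Bd\|=\max_{y\ne0}\frac{\psi(y)}{\|B^{-T}y\|},\qquad\frac1{\rho(Bd)}=\max_{y\in\mathcal H_d^\circ}\|B^{-T}y\|. \tag{5}$$
*Consequently $\mathcal C(Bd)$ is the least $R$ for which some positive multiple $|\cdot|$ of the norm $y\mapsto\|B^{-T}y\|$ satisfies*
$$\psi(y)\le|y|\le R\,\phi(y)\qquad\text{for all }y. \tag{6}$$

**Proof:** By duality of norms, $\|Bd\|=\max_{\|v\|=1}\psi(B^Tv)$. Since $\mathcal H_{Bd}=B\mathcal H_d$, Renegar's theorem gives $\rho(Bd)=\min_{\|v\|=1}\phi(B^Tv)$. Substitute $y=B^Tv$. ■

Every inner product norm $\sqrt{y^TQy}$ arises in this way, from $B=Q^{-1/2}$. Since $\phi(-y)\le\psi(y)$, (6) also recovers the inequality $\mu_d\le\mathcal C^*(d)$.

**Proposition 2** *Let $d$ be admissible. Let $g$ be a random vector whose values lie among $\pm b$ and the vectors $Ax$ with $\|x\|\le1$, and let $y$ be a random vector in $\mathcal H_d^\circ$. If $P=\mathbf E\,gg^T$ and $S=\mathbf E\,yy^T$, then $\mathcal C^*(d)\ge\operatorname{tr}(P^{1/2}S^{1/2})$.*

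**Proof:** For every $B$, (5) and the Cauchy-Schwarz inequality give
$$\mathcal C(Bd)\ge\big(\mathbf E\|Bg\|^2\,\mathbf E\|B^{-T}y\|^2\big)^{1/2}=\|BP^{1/2}\|_F\,\|B^{-T}S^{1/2}\|_F\ge\operatorname{tr}(P^{1/2}S^{1/2}).\quad■$$

## 3 The best pre-conditioner for an arbitrary regular cone

Given $\mu\ge1$ and $\delta\in(0,1]$, we use the abbreviations
$$c=\frac{\mu-1}2,\qquad w=\frac{\mu+1}{2\delta},\qquad\alpha=\frac{\delta^{-1}+1}2,\qquad\beta=\frac{\delta^{-1}-1}2. \tag{7}$$
Thus $\alpha-\beta=1$, $\alpha+\beta=1/\delta$, and $\Phi(m,\mu,\delta)=c+w\sqrt m$.

### 3.1 The upper bound

The proof of (3) treats the midpoint and the length of the interval in (4) separately. The first lemma shows that the factor $1/\delta$ affects only the length. The second shows the same for the factor $\sqrt m$.

**Lemma 3** *Let $d$ be admissible, let $\mu=\mu_d$, and put $G=\beta\mathcal H_d-\alpha\mathcal H_d$. Then*

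1. *$b$ and all vectors $Ax$ with $\|x\|\le1$ belong to $\operatorname{conv}(G\cup-G)$;*
2. *$|g^Ty-c|\le w$ for all $g\in G$ and $y\in\mathcal H_d^\circ$.*

**Proof:** Since $-h=\beta h-\alpha h$, we have $-\mathcal H_d\subseteq G$. In particular $b\in-G$.

Let $\|x\|\le1$. By the definition of $\delta$, we can write $x=x_1-x_2$ with $x_1,x_2\in C_X$ and $\|x_1\|+\|x_2\|\le1/\delta$. By the triangle inequality, $\|x_1\|$ and $\|x_2\|$ differ by at most 1. Both are therefore at most $\alpha$.

The number $\lambda=\max\{\|x_1\|,\beta\}$ lies in $[\beta,\alpha]$ and satisfies $\|x_1\|\le\lambda$ and $\|x_2\|\le\delta^{-1}-\lambda$. Hence
$$Ax=(\delta^{-1}-\lambda)h_2-\lambda h_1\qquad\text{for some }h_1,h_2\in\mathcal H_d.$$
This point lies on the segment joining $\beta h_2-\alpha h_1\in G$ to $\alpha h_2-\beta h_1\in-G$, which proves statement 1.

For statement 2, rewrite (4) as $|h^Ty+c|\le\delta w$. If $g=\beta h_2-\alpha h_1$, then
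$$|g^Ty-c|=|\beta(h_2^Ty+c)-\alpha(h_1^Ty+c)|\le(\alpha+\beta)\delta w=w.\quad■$$

**Lemma 4** *Let $G,Z$ be compact sets, each spanning $\mathbb R^m$. Let $c\ge0$ and $w>0$ be any numbers such that $|g^Tz-c|\le w$ for all $g\in G$, $z\in Z$. Then*
$$R\triangleq\min_{B\text{ non-singular}}\ \max_{g\in G}\|Bg\|\cdot\max_{z\in Z}\|B^{-T}z\|\ \le\ c+w\sqrt m.$$
*If $c>0$ and equality holds, then $m$ is a perfect square.*

**Proof:** The objective is continuous and invariant under scaling of $B$. Because $G$ and $Z$ span $\mathbb R^m$, it is at least a positive constant times $\|B\|\,\|B^{-1}\|$. So the minimum is attained. Replace $G,Z$ by $BG,B^{-T}Z$ for a suitably scaled minimizer $B$; this preserves all products $g^Tz$. We may then assume that $I$ is a minimizer and that
$$\max_{g\in G}\|g\|^2=\max_{z\in Z}\|z\|^2=R.$$

We claim that the compact convex sets
$$\operatorname{conv}\{gg^T:g\in G,\ \|g\|^2=R\}\quad\text{and}\quad\operatorname{conv}\{zz^T:z\in Z,\ \|z\|^2=R\}$$
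intersect. If not, a symmetric matrix $E$ separates them strictly. All matrices in both sets have trace $R$. After adding a multiple of $I$ to $E$, we may therefore assume that $g^TEg<0<z^TEz$ for all $g\in G$ and $z\in Z$ of squared norm $R$. Uniformly on $G$ and $Z$,
$$\|(I+\tau E)g\|^2=\|g\|^2+2\tau g^TEg+O(\tau^2),\qquad\|(I+\tau E)^{-1}z\|^2=\|z\|^2-2\tau z^TEz+O(\tau^2).$$
Near the points of squared norm $R$, the coefficients of $\tau$ are negative and bounded away from zero. Elsewhere, the squared norms are bounded away from $R$. Both maxima thus decrease for small $\tau>0$, which contradicts optimality and proves the claim.

By the claim, there are independent, finitely supported random vectors $g\in G$ and $z\in Z$ with
$$\mathbf E\,gg^T=\mathbf E\,zz^T=P,\qquad\operatorname{tr}P=R.$$
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $P$, and let $\bar g,\bar z$ be the two means. Since $\bar g\bar g^T\preceq P$ and $\bar z\bar z^T\preceq P$, both means have squared norm at most $\lambda_1$. Therefore $\mathbf E\,g^Tz=\bar g^T\bar z\le\lambda_1$. Moreover $\mathbf E(g^Tz)^2=\operatorname{tr}P^2$. It follows that
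$$w^2\ge\mathbf E(g^Tz-c)^2\ge\operatorname{tr}P^2-2c\lambda_1+c^2=(\lambda_1-c)^2+\sum_{i\ge2}\lambda_i^2\ge\frac{(R-c)^2}{m}. \tag{8}$$
This proves the bound.

Suppose now that $c>0$ and $R=c+w\sqrt m$. Then all three inequalities in (8) are equalities, which means that
$$|g^Tz-c|=w\ \text{ almost surely},\qquad\bar g^T\bar z=\lambda_1,\qquad\lambda_1-c=w/\sqrt m.$$
The variable $g^T\bar z$ has mean $\lambda_1$ and second moment $\bar z^TP\bar z\le\lambda_1^2$, so it is constantly equal to $\lambda_1$. The same holds for $\bar g^Tz$.

Let $g_i$ and $z_j$ be the atoms of the two distributions, with probability vectors $\pi$ and $\pi'$. The matrix $M_{ij}=(g_i^Tz_j-c)/w$ has entries $\pm1$, and
$$M\pi'=e/\sqrt m,\qquad M^T\pi=e/\sqrt m.$$
The integer system $M\xi=e$ thus has a real solution, and hence a rational solution $\xi$. Then $1=\pi^TM\xi=e^T\xi/\sqrt m$. So $\sqrt m$ is rational, and $m$ is a perfect square. ■

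**Theorem 5** *Suppose $C_X$ is regular with norm approximation coefficient $\delta$, and $d$ is admissible. Then there is a pre-conditioner $\bar B$ with*
$$\mathcal C(\bar Bd)\le\frac{\mu_d+1}{2}\cdot\frac{\sqrt m}{\delta}+\frac{\mu_d-1}{2}.$$
*If $\mu_d>1$ and $m$ is not a perfect square, $\bar B$ can be chosen so that the inequality is strict.*

**Proof:** Let $G$ be as in Lemma 3 and let $Z=\mathcal H_d^\circ$. Both sets are compact with non-empty interior. By (5) and statement 1 of Lemma 3,
$$\mathcal C(Bd)\le\max_{g\in G}\|Bg\|\cdot\max_{z\in Z}\|B^{-T}z\|$$
for every $B$. By statement 2, Lemma 4 applies with the values (7). ■

### 3.2 Tightness of the bound

**Theorem 6** *Let $\mu\ge1$ and $\delta\in(0,1]$, and let $m=1$ or $m\ge3$. There exist a normed space, a regular cone with norm approximation coefficient $\delta$, and an admissible instance $d$ with $m$ equations and $\mu_d=\mu$, such that*
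$$\mathcal C^*(d)\ge(1-m^{-2})\,\Phi(m,\mu,\delta).$$
*If $m$ is a perfect square, then this instance has $\mathcal C^*(d)=\Phi(m,\mu,\delta)$. If $\delta=1$, the cone can be taken to be $\mathbb R^{4m}_+$ with the $L_1$ norm.*

**Proof:** Choose an integer $s$ with the parity of $m$ and $|s-\sqrt m|\le1$. Then $1\le s\le m$, and $s=\sqrt m$ if $m$ is a square. With the notation (7), define
$$Z_s=\{y\in\{-1,1\}^m:e^Ty=s\},\qquad h_i^\pm=-\frac cs\,e\pm\delta w\,e_i\quad(i=1,\dots,m).$$
Let $H$ be the convex hull of the $4m$ points $h_i^\pm$ and $-h_i^\pm/\mu$. The points $h_i^\pm$ span $\mathbb R^m$, so $0\in\operatorname{int}H$. By construction, $-H\subseteq\mu H$.

For $y\in Z_s$, the two numbers $y^Th_i^\pm$ are $1$ and $-\mu$ in some order. Hence $Z_s\subseteq H^\circ$, and $\mu$ is the least number with $-H\subseteq\mu H$. The set $G=\beta H-\alpha H$ contains $-H$ and the points
$$g_i\triangleq\beta h_i^+-\alpha h_i^-=\frac cs\,e+w\,e_i.$$

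We now realize $H$ as $\mathcal H_d$. Let $X=\mathbb R\times\mathbb R^m$, normed so that its unit ball is the convex hull of $\{1\}\times G$ and its negative. Put
$$C_X=\{(\tau,-\tau h):\tau\ge0,\ h\in H\},\qquad A(\tau,v)=v,\qquad b=0.$$
The cone is regular. The unit ball contains $\{1\}\times(-H)$ and lies in $\{|\tau|\le1\}$, so $C_X(1)$ is the part of $C_X$ with $\tau\le1$. Therefore $\mathcal H_d=H$, the instance is admissible, and $\mu_d=\mu$.

For $h,h'\in H$ we have
$$\delta\,(1,\beta h-\alpha h')=\delta\alpha\,(1,-h')+\delta\beta\,(-1,h),$$
and $\delta\alpha+\delta\beta=1$. So the norm approximation coefficient is at least $\delta$. Conversely, fix $y\in Z_s$. The functional $(\tau,v)\mapsto y^Tv-c\tau$ has absolute value at most $\delta w$ on $\pm C_X(1)$, and absolute value $w$ at the point $(1,g_1)$ of the unit ball. The coefficient is therefore exactly $\delta$.

If $\delta=1$, we may instead use $\mathbb R_+^{4m}$ with the $L_1$ norm, $b=0$, and the $4m$ generators of $H$ as the columns of $-A$. Again $\mathcal H_d=H$, and $g_i=-h_i^-$ is a column of $A$.

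Apply Proposition 2 with $g$ uniform on $\{g_1,\dots,g_m\}$ and $y$ uniform on $Z_s$. Here
$$P^{1/2}=m^{-1/2}\left(wI+\frac cs\,ee^T\right).$$
The matrix $S$ is invariant under coordinate permutations, with $\operatorname{tr}S=m$ and $e^TSe=s^2$. So $e$ is an eigenvector of $S$ with eigenvalue $s^2/m$, and the other $m-1$ eigenvalues are equal and sum to $m-s^2/m$. Consequently
$$\mathcal C^*(d)\ge c+w\left(\frac sm+\sqrt{(m-1)\Big(1-\frac{s^2}{m^2}\Big)}\right)=c+w\sqrt m\,\cos(\theta-\theta_0),$$
where $\theta=\arcsin(s/m)$ and $\theta_0=\arcsin(1/\sqrt m)$.

If $m$ is a square, then $\theta=\theta_0$, and Theorem 5 gives equality. For general $m\ge3$ we have $s^2\le m(m-1)$: indeed $s=1$ if $m=3$, and $s^2\le(\sqrt m+1)^2\le3m$ if $m\ge4$. This means that $\theta+\theta_0\le\pi/2$, and so
$$1-\cos(\theta-\theta_0)=\frac{(\sin\theta-\sin\theta_0)^2}{1+\cos(\theta+\theta_0)}\le\frac{(s-\sqrt m)^2}{m^2}\le\frac1{m^2}.\quad■$$

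The case $\delta=1$ has the following geometric form.

**Corollary 7** *Let $H\subset\mathbb R^m$ be a convex body with $-H\subseteq\mu H$, where $\mu\ge1$. There is an ellipsoid $E$ centered at $0$ with*
$$E\subseteq H\subseteq\Big(\frac{\mu+1}2\sqrt m+\frac{\mu-1}2\Big)E.$$
*For each $\mu$, this ratio is best possible if $m$ is a perfect square, and is best possible within a factor $1-m^{-2}$ if $m\ge3$.*

**Proof:** The hypothesis implies $0\in\operatorname{int}H$. Apply Lemma 4 to $G=-H$ and $Z=H^\circ$, with $c=(\mu-1)/2$ and $w=(\mu+1)/2$. The product minimized there is the ratio of the outer and inner radii of $BH$ about $0$. When $\delta=1$, Lemma 3 shows that $\mathcal C(Bd)$ is at most this ratio for $H=\mathcal H_d$. Tightness therefore follows from Theorem 6. ■

**Remark 8** *The bound (3) can fail for the pre-conditioner used in [7] to prove (2).*

That pre-conditioner maps the minimum-volume ellipsoid containing $\mathcal H_d\cap-\mathcal H_d$ to a ball. Take the orthant with the $L_1$ norm, let $b=0$, and let the columns of $-A$ be the vertices of $[-1,\mu]^m$. Then $\mathcal H_d\cap-\mathcal H_d=[-1,1]^m$, whose ellipsoid is already a ball. The condition number stays at $\sqrt m\,\mu$.

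## 4 The best pre-conditioner for linear and semi-definite systems

We now fix the cone and the norm. We treat two cases together.

- In the *linear case*, $X$ consists of the diagonal $r\times r$ matrices, so $n=r$.
- In the *semi-definite case*, $X$ consists of all symmetric $r\times r$ matrices, so $n=r(r+1)/2$.

In both cases $C_X$ is the cone of positive semi-definite matrices in $X$. The norm $\|x\|_p$ is the $L_p$ norm of the eigenvalues, where $1\le p\le\infty$. Write $x=x_+-x_-$ for the decomposition into positive and negative parts. This decomposition shows that $\delta\ge1/2$, so the factor in (2) is of order $\sqrt m$.

We identify $X^*$ with $X$ by the trace inner product and let $1/p+1/q=1$. Throughout this section $z$ stands for $-A^Ty$. Then
$$\phi(y)=\max\{b^Ty,\|z_+\|_q\},\qquad\psi(y)=\max\{|b^Ty|,\|z\|_q\}.$$
In particular, with $\mu=\mu_d$,
$$\|z_+\|_q\le1,\qquad\|z_-\|_q\le\mu,\qquad|b^Ty|\le\mu\qquad\text{for }y\in\mathcal H_d^\circ. \tag{9}$$

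Put $k=n-m+1$ and $\gamma=|1/p-1/2|$, and define
$$\ell\triangleq\begin{cases}k&\text{in the linear case with }p\le2,\\ \sqrt{2k}&\text{in the semi-definite case with }p\le2,\\ r&\text{in both cases with }p>2.\end{cases}$$
Finally, let
$$B_0\triangleq(AA^T+bb^T)^{-1/2}. \tag{10}$$

**Lemma 9** *If $1\le p\le2$ and $d$ is admissible, then $\mathcal C(B_0d)\le2\ell^\gamma\mu_d$.*

**Proof:** The norm associated with $B_0$ is given by $|y|^2=\|z\|_2^2+(b^Ty)^2$. Since $q\ge2$, we have $\psi(y)\le|y|$. By Proposition 1, it remains to bound $|y|$ on $\mathcal H_d^\circ$.

For $u\in C_X$ with $\|u\|_q\le1$, let
$$P_u=\{y:b^Ty\le1,\ z\preceq u\}.$$
The relation $z\preceq u$ implies $\|z_+\|_q\le1$, so $P_u$ is a compact convex subset of $\mathcal H_d^\circ$. These sets cover $\mathcal H_d^\circ$, as one may take $u=z_+$. It is therefore enough to bound $|y|$ at an extreme point $y$ of some $P_u$.

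At such a point let $\sigma=u-z\succeq0$ have rank $j$. The matrices in $X$ whose range lies in the range of $\sigma$ form a subspace $X_\sigma$. Its dimension is $j$ in the linear case and $j(j+1)/2$ in the semi-definite case. If some $v\neq0$ had $b^Tv=0$ and $A^Tv\in X_\sigma$, then $y\pm\tau v$ would lie in $P_u$ for small $\tau$, contradicting extremality. The subspace $\{A^Tv:b^Tv=0\}$ has dimension at least $m-1$, so $\dim X_\sigma\le k$. Hence $j\le\ell$.

The quadratic form of $z=u-\sigma$ is nonnegative on the kernel of $\sigma$, so $z$ has at most $\ell$ negative eigenvalues. By (9) and Hölder's inequality,
$$|y|^2\le r^{2\gamma}+\ell^{2\gamma}\mu^2+\mu^2. \tag{11}$$

To bound the first term, take the particular matrix $u=r^{-1/q}I$, and choose an extreme point of $P_u$ maximizing $\operatorname{tr}\sigma$. Since $0\in P_u$, we have $\operatorname{tr}\sigma\ge\operatorname{tr}u=r^{1/p}$. Since $0\preceq\sigma\preceq u+z_-$, we have $\|\sigma\|_q\le1+\mu$. The rank of $\sigma$ is at most $\ell$, so
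$$r^{1/p}\le\operatorname{tr}\sigma\le\ell^{1/p}(1+\mu).$$
As $2\gamma p=2-p\le1$, this gives $r^{2\gamma}\le\ell^{2\gamma}(1+\mu)$. The right side of (11) is thus at most $\ell^{2\gamma}(1+\mu+2\mu^2)\le4\ell^{2\gamma}\mu^2$. ■

The next lemma is a direct consequence of a known theorem: *every $m$-dimensional subspace of $(X,\|\cdot\|_q)$ carries an inner product norm $|\cdot|_0$ with $\|z\|_q\le|z|_0\le m^{|1/2-1/q|}\|z\|_q$.* This is due to Lewis [12] in the linear case and to Tomczak-Jaegermann [19] for matrices. For $q=1$ and $q=\infty$ it is John's theorem [9].

**Lemma 10** *For every $p\in[1,\infty]$ and every admissible $d$, we have $\mathcal C^*(d)\le\sqrt5\,\min\{m,r\}^\gamma\mu_d$.*

**Proof:** On the range of $A^T$ there is an inner product norm with $\|z\|_q\le|z|_0\le\min\{m,r\}^\gamma\|z\|_q$. If $m\le r$, use the theorem just quoted; otherwise use a multiple of $\|z\|_2$. Put $|y|^2=|z|_0^2+(b^Ty)^2$. Then $\psi(y)\le|y|$, and (9) gives $|y|^2\le4\min\{m,r\}^{2\gamma}\mu^2+\mu^2$ on $\mathcal H_d^\circ$. Apply Proposition 1. ■

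**Theorem 11** *Fix either of the two cases, $p\in[1,\infty]$, and $1\le m\le n$. Let $t=\min\{m,\ell\}$. Then*
$$\frac15\,t^{\gamma}\ \le\ \sup_{d\text{ admissible}}\frac{\mathcal C^*(d)}{\mu_d}\ \le\ \sqrt5\;t^{\gamma}.$$

**Proof:** The upper bound follows from Lemmas 9 and 10. For the lower bound we construct instances depending on $\epsilon\in(0,1]$. In each of them $A^T$ is injective, and we identify $y$ with $z$.

*Case $p>2$.* Let the range of $A^T$ contain the matrices $D_i=e_ie_i^T$ for $i\le t$, and let $b=\epsilon A(I)$. Then $x=\epsilon I$ is feasible, and
$$\phi(y)=\max\{-\epsilon\operatorname{tr}z,\ \|z_+\|_q\}.$$
This is positive for $z\ne0$, so $d$ is admissible. If $\phi(y)\le1$, then $\operatorname{tr}z_+\le r$ and $\operatorname{tr}z_-\le r+1/\epsilon$. Hence $\mu_d\le r+1/\epsilon$.

Suppose an inner product norm satisfies (6). Applying (6) at $z=-D_i$ gives $|D_i|\le R\epsilon$. With independent random signs,
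$$t^{2/q}\le\mathbf E\Big|\sum_{i\le t}\pm D_i\Big|^2=\sum_{i\le t}|D_i|^2\le tR^2\epsilon^2.$$
So $\mathcal C^*(d)\ge t^\gamma/\epsilon$. Letting $\epsilon\to0$ shows that the supremum is at least $t^\gamma$.

*Case $p\le2$.* Admissible instances exist: as above, take any surjective $A$ and $b=A(I)$. If $t<3$, the claim follows from $\mathcal C^*(d)\ge\mu_d$. Otherwise let $s=\lfloor t/3\rfloor\ge t/6$. We have $3s\le r$, because $t\le m\le r$ in the linear case and $t\le\sqrt{2n}<r+1$ in the semi-definite case. Partition matrices into blocks of sizes $s,s,r-2s$, and define
$$V_1=\{z\in X:z_{11}+\epsilon z_{22}=0,\ \operatorname{tr}z_{33}=0\},\qquad V_0=\{z(\xi):\xi\in\mathbb R^s\},$$
where $z(\xi)=\operatorname{diag}(\epsilon\xi,-\xi,0)$.

Then $V_0\subseteq V_1$ and $\dim V_0=s\le m$. The codimension of $V_1$ is $s+1$ in the linear case, where $k\ge3s$. It is $s(s+1)/2+1$ in the semi-definite case, where $k\ge9s^2/2$. In both cases it is at most $k-1=n-m$. So there is an $m$-dimensional subspace $V$ with $V_0\subseteq V\subseteq V_1$. Let $A^T$ have range $V$, and let $b=0$.

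We first bound $\mu_d$. Suppose $z\in V_1$ and $\|z_+\|_q\le1$, and put $\sigma=z_-$. The equations defining $V_1$ give $\|\sigma_{11}+\epsilon\sigma_{22}\|_q\le1+\epsilon$ and $\operatorname{tr}\sigma_{33}\le r$. If $\Pi_i$ is the projection onto the $i$th block, then $\sigma=\sum_i\sigma^{1/2}\Pi_i\sigma^{1/2}$, and the $i$th summand has the same non-zero eigenvalues as $\sigma_{ii}$. Therefore
$$\|z_-\|_q\le\sum_{i=1}^3\|\sigma_{ii}\|_q\le(1+\epsilon)+\frac{1+\epsilon}{\epsilon}+r\le\frac1\epsilon+r+3.$$
By homogeneity, $d$ is admissible and $\mu_d\le1/\epsilon+r+3$.

Now suppose an inner product norm satisfies (6). Then $|z(e_i)|\ge1$ for each $i$, and $|z(\xi)|\le R\epsilon s^{1/q}$ for $\xi\in\{0,1\}^s$. Taking $\xi$ uniformly at random from this set gives
$$\frac s4\le\frac14\sum_i|z(e_i)|^2\le\mathbf E|z(\xi)|^2\le R^2\epsilon^2s^{2/q}.$$
So $\mathcal C^*(d)\ge s^\gamma/(2\epsilon)$. Letting $\epsilon\to0$ shows that the supremum is at least $s^\gamma/2\ge t^\gamma/(2\sqrt6)\ge t^\gamma/5$. ■

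For linear systems with the $L_1$ norm, the leading constant can also be identified when $k$ is a small divisor of $m$.

**Proposition 12** *In the linear case with $p=1$, every admissible $d$ satisfies $\mathcal C(B_0d)\le\sqrt{k(1+k/m)}\;\mu_d$. If $k$ divides $m$, some admissible $d$ has $\mathcal C^*(d)\ge\sqrt k\,\mu_d$.*

**Proof:** The matrix $\tilde A=[b,-A]$ has $m+k$ columns, and $\mathcal H_d^\circ=\{y:\tilde A^Ty\le e\}$. At a vertex $y$, at least $m$ entries of $\tilde A^Ty$ equal 1, and the others lie in $[-\mu,1]$. Since $\psi(y)\le\|\tilde A^Ty\|_2$, Proposition 1 gives $\mathcal C(B_0d)^2\le m+k\mu^2$. At a vertex minimizing $e^T\tilde A^Ty$, this sum is at most $0$, so $m\le k\mu$. Hence $m\le k^2\mu^2/m$, and the first claim follows.

For the second claim, let $j=m/k$. Place $k$ regular $j$-dimensional simplices, centered at $0$ and with unit vertices, in orthogonal subspaces. Take their vertices as the columns of $\tilde A$. Then $x=e$ is feasible and $\mu_d=j$. The set $\mathcal H_d^\circ$ is the product of the same simplices, each scaled by $-j$. Apply Proposition 2 to a uniformly random column of $\tilde A$ and a uniformly random vertex of $\mathcal H_d^\circ$. This gives $P=I/m$ and $S=jI$, so $\mathcal C^*(d)\ge\sqrt{mj}=\sqrt k\,\mu_d$. ■

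## 5 On the complexity of computing the pre-conditioners

As in [7], we work with exact real arithmetic and allow eigenvalue decompositions.

### 5.1 Euclidean norms

Theorem 34 of [7] assumes that $X$ is Euclidean. In that setting no iteration is needed. The comparison with $\mathcal C^*(d)$ below is the natural non-homogeneous version of the orthonormalization results in [2, 5]. Lemma 3 supplies the explicit bound.

**Proposition 13** *If $X$ is Euclidean, $C_X$ is any regular cone, and $d$ is admissible, then the matrix $B_0$ of (10) satisfies*
$$\mathcal C(B_0d)\le\sqrt2\,\min\Big\{\mathcal C^*(d),\ \frac{\mu_d+1}{2\delta}+\frac{\mu_d-1}2\Big\}.$$

**Proof:** The norm associated with $B_0$ lies between $\psi$ and $\sqrt2\,\psi$. So $\mathcal C(B_0d)\le\sqrt2\max_{y\in\mathcal H_d^\circ}\psi(y)$. This maximum is at most $\mathcal C^*(d)$ by (6), and at most $c+w$ by Lemma 3. ■

### 5.2 Linear and semi-definite systems with $p=1$

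We return to the setting of Section 4 with $p=1$, so that $\delta=1$. Write $(Ax)_i=\operatorname{tr}(A_ix)$, and define matrices of order $r+1$ by
$$F_0=I,\qquad F_i=\operatorname{diag}(b_i,-A_i)\quad(i=1,\dots,m),\qquad F(y)=\sum_{i=1}^my_iF_i.$$
Then $\phi(y)=\max\{0,\lambda_{\max}(F(y))\}$, and $\psi(y)$ is the spectral norm of $F(y)$. For admissible $d$ and $y\ne0$, the matrix $F(y)$ is indefinite. Hence $F_0,\dots,F_m$ are linearly independent.

For $W\succeq0$ let
$$M(W)=\big[\operatorname{tr}(WF_iF_j)\big]_{i,j=0}^m.$$
This matrix is positive semi-definite, and is positive definite when $W$ is.

The iteration below increases $\ln\det M(W)$. It is a matrix form of Khachiyan's method [10]; see also Zhao and Freund [21]. Its output is a covariance matrix with a rank-one correction. Such matrices also occur in [20]. Here the ellipsoid remains centered at $0$, and the weight of the correction does not depend on $\mu_d$, which need not be known.

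**Algorithm CC (Corrected Covariance)**

- *Initialization:* Given $\epsilon\in(0,1]$, put $N=m+1$, $\omega=\sqrt{(1+\epsilon)N}$, and $W=I/(r+1)$.

- *Iteration:*

  **Step 1** Compute $M=M(W)$ and $\Gamma=\sum_{i,j}(M^{-1})_{ij}F_iF_j$. Write the largest eigenvalue of $\Gamma$ as $(1+\eta)N$, and let $v$ be a corresponding unit eigenvector.

  **Step 2** If $\eta\le\epsilon$, define $\bar h$, $\Sigma$ and $Q$ by
  $$M=\begin{bmatrix}1&\bar h^T\\ \bar h&\Sigma+\bar h\bar h^T\end{bmatrix},\qquad Q=\Sigma+\frac{\bar h\bar h^T}{1+\omega}.$$
  Return $\tilde B=Q^{-1/2}$ and stop.

  **Step 3** Put $\tau=\eta/((1+\eta)N)$, replace $W$ by $(W+\tau vv^T)/(1+\tau)$, and go to Step 1.

Every iterate $W$ is positive definite with trace 1, so $\Sigma$ and $Q$ are positive definite. An iteration needs one eigenvector and a number of arithmetic operations polynomial in $m$ and $r$. In the linear case $\Gamma$ is diagonal, and $v$ can be taken to be a coordinate vector.

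**Lemma 14** *For admissible $d$, Step 3 is executed at most $8N\big(\ln(r+1)+8/\epsilon\big)$ times.*

**Proof:** We follow the analysis in [10]. Let $f(W)=\ln\det M(W)$, and let $f^*$ be its maximum over positive semi-definite matrices of trace 1. Each such matrix $W'$ satisfies
$$\operatorname{tr}(M^{-1}M(W'))=\operatorname{tr}(W'\Gamma)\le(1+\eta)N,$$
with equality for $W'=vv^T$. The arithmetic-geometric mean inequality gives $f^*-f(W)\le N\ln(1+\eta)\le N\eta$. Since $W'\preceq I$, the initial gap $f^*-f(W)$ is also at most $N\ln(r+1)$.

For $K\succeq0$ we have $\det(I+K)\ge1+\operatorname{tr}K$. Step 3 therefore increases $f$ by at least
$$\ln(1+\eta)-N\ln(1+\tau)\ge\ln(1+\eta)-\frac{\eta}{1+\eta}\ge\frac{\min\{\eta,1\}^2}{8}.$$
The last inequality holds because the middle expression vanishes at $0$ and has derivative $\eta/(1+\eta)^2$.

It follows that at most $8N\ln(r+1)$ steps have $\eta>1$. For an integer $j\ge0$, consider the steps with $2^{-j-1}<\eta\le2^{-j}$. At the first of them the gap is at most $N2^{-j}$, and each of them gains at least $4^{-j}/32$. There are thus at most $32N2^j$ such steps. Summing over all $j$ with $2^{-j}>\epsilon$ gives at most $64N/\epsilon$. ■

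**Theorem 15** *Let $d$ be an admissible linear or semi-definite instance with $p=1$, and let $\epsilon\in(0,1]$. After at most $8(m+1)(\ln(r+1)+8/\epsilon)$ updates, Algorithm CC returns a pre-conditioner with*
$$\mathcal C(\tilde Bd)\le\frac{\mu_d+1}2\sqrt{(1+\epsilon)(m+1)}+\frac{\mu_d}2.$$

**Proof:** The count is Lemma 14. At termination $\Gamma\preceq\omega^2I$. Put $\tilde F_i=\sum_j(M^{-1/2})_{ij}F_j$, so that $\Gamma=\sum_{i=0}^m\tilde F_i^2$.

Let $v$ be any unit vector, and let $h=(v^TF_iv)_{i=1}^m$. Then
$$1+(h-\bar h)^T\Sigma^{-1}(h-\bar h)=\begin{bmatrix}1\\h\end{bmatrix}^TM^{-1}\begin{bmatrix}1\\h\end{bmatrix}=\sum_i(v^T\tilde F_iv)^2\le v^T\Gamma v\le\omega^2.$$
Two applications of the Cauchy-Schwarz inequality give, for every $y$,
$$|v^TF(y)v|=|h^Ty|\le\sqrt{\omega^2-1}\,\sqrt{y^T\Sigma y}+|\bar h^Ty|\le\sqrt{\omega^2+\omega}\,\sqrt{y^TQy}.$$
Maximizing over $v$ and using (5), we obtain $\|\tilde Bd\|^2\le\omega^2+\omega$.

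Next let $y\in\mathcal H_d^\circ$, and let $c=(\mu_d-1)/2$ and $w=(\mu_d+1)/2$. The eigenvalues of $F(y)$ lie in $[-\mu_d,1]$, so
$$y^T\Sigma y+(c+\bar h^Ty)^2=\operatorname{tr}\big(W(cI+F(y))^2\big)\le w^2.$$
The Cauchy-Schwarz inequality also gives
$$(\bar h^Ty)^2\le(1+\omega)\big((c+\bar h^Ty)^2+c^2/\omega\big).$$
Hence $y^TQy\le w^2+c^2/\omega$. By (5), and since $w-c=1$,
$$\mathcal C(\tilde Bd)^2\le(\omega^2+\omega)\Big(w^2+\frac{c^2}\omega\Big)=(\omega w+c)^2+\omega\le\Big(\omega w+c+\frac12\Big)^2.\quad■$$

The bound of Theorem 15 is $\big(1+O(\epsilon+m^{-1/2})\big)\Phi(m,\mu_d,1)$. The worst-case order in Theorem 11 is also achieved constructively for $p=1$: use Algorithm CC with $\epsilon=1$ if $m\le\ell$, and use $B_0$ otherwise.

## 6 Conclusions

For feasible, well-posed systems over regular cones, the worst-case value of the best condition number is exactly $\Phi(m,\mu,\delta)$ when $m$ is a perfect square. It lies between $(1-m^{-2})\Phi$ and $\Phi$ for every $m\ge3$. Any substantially better bound must therefore use information beyond $m$, $\mu$ and $\delta$. For linear and semi-definite systems with $L_p$ norms, $p<2$, the dimension of the feasible region provides such information.

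Two questions are left open. First, we have not found the exact worst case when $\mu>1$ and $m$ is not a square, although Theorem 5 shows that no instance then attains $\Phi$. Second, our algorithms cover Euclidean norms with any regular cone, and the linear and semi-definite cases described above. It would be useful to know for which other cones and norms the bound (3) can be approached with an iteration count that does not depend on the data.

## References

[1] O. B. Ader. An affine invariant of convex regions. *Duke Mathematical Journal*, 4:291–299, 1938.

[2] D. Amelunxen and P. Bürgisser. A coordinate-free condition number for convex programming. *SIAM Journal on Optimization*, 22:1029–1041, 2012.

[3] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13:189–202, 1995.

[4] A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Mathematical Programming*, 111:57–93, 2008.

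[5] A. Belloni and R. M. Freund. A geometric analysis of Renegar's condition number, and its interplay with conic curvature. *Mathematical Programming*, 119:95–107, 2009.

[6] R. Brandenberg, B. González Merino, and F. Grundbacher. Tight stability estimates near the simplex and applications for the Banach-Mazur distance and Rogers-Shephard-type inequalities. arXiv:2607.27041, 2026.

[7] M. Epelman and R. M. Freund. Pre-conditioners and relations between different measures of conditioning for conic linear systems. Working Paper OR 344-00, Operations Research Center, MIT, June 2000.

[8] F. Grundbacher and T. Kobos. John-type decompositions for affinely-optimal positions of convex bodies. arXiv:2602.14847, 2026.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, New York, 1948.

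[10] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[11] J. H. Koolen and V. Moulton. Maximal energy graphs. *Advances in Applied Mathematics*, 26:47–52, 2001.

[12] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[13] B. Mohar. On the sum of $k$ largest eigenvalues of graphs and symmetric matrices. *Journal of Combinatorial Theory, Series B*, 99:306–313, 2009.

[14] V. Nikiforov. Beyond graph energy: norms of graphs and matrices. *Linear Algebra and its Applications*, 506:82–138, 2016.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[16] J. Peña and V. Roshchina. A data-independent distance to infeasibility for linear conic systems. *SIAM Journal on Optimization*, 30:1049–1066, 2020.

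[17] J. Peña, V. Roshchina, and N. Soheili. Some preconditioners for systems of linear inequalities. *Optimization Letters*, 8:2145–2152, 2014.

[18] J. Renegar. Linear programming, complexity theory, and elementary functional analysis. *Mathematical Programming*, 70:279–351, 1995.

[19] N. Tomczak-Jaegermann. Finite-dimensional subspaces of uniformly convex and uniformly smooth Banach lattices and trace classes $S_p$. *Studia Mathematica*, 66:261–281, 1980.

[20] Z. Xiong and R. M. Freund. Symmetry-dependence in rounding of a convex body. arXiv:2608.30876, 2026.

[21] R. Zhao and R. M. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming*, 199:123–163, 2023.
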